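\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ep}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\om}{\omega}
\newcommand{\dist}{\operatorname{dist}}

\title{On the Symmetry of Networks:\\ Critical Dimensions of Graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Erd\H{o}s and R\'enyi proved that a uniform random graph has no symmetry, and Babai, Erd\H{o}s and Selkow proved that a very simple algorithm identifies all its nodes. We determine exactly for which graphons these two theorems hold. No regularity is assumed, and the edges may be a deterministic function of the latent positions.

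For every graphon, four properties are equivalent: with high probability the sampled graph has no twins; with high probability it has no nontrivial automorphism; with high probability color refinement separates all its nodes; a correlation integral of the graphon is $o(\ep^4)$. For $\{0,1\}$-valued graphons this is the correlation integral of the neighborhood distance, so the critical dimension is four. Above it, two rounds of refinement suffice, and we find the exact exponent of the probability of symmetry. A second transition, at local dimension two, governs the proportion of nodes fixed by all automorphisms.

The proof is a smoothed analysis of graph isomorphism under deletion of vertices. It rests on a bound, of arbitrary polynomial order, for the probability of many near-ties at the top of a degree sequence.
\end{abstract}

\noindent\textbf{Keywords:} graphon, neighborhood distance, correlation dimension, asymmetry, color refinement, canonical labeling.

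\section{Introduction}

One of the oldest measures of the complexity of a network is its lack of symmetry. \citet{rashevsky} and \citet{mowshowitz} call a graph complex when its nodes can be told apart from the connections alone, that is, when its automorphism group has small orbits. The same property decides whether the members of an anonymized network can be re-identified from its structure \citep{hay}. In practice, nodes are told apart by \emph{color refinement}, which compares degrees, then degrees of neighbors, and so on. This procedure also delimits the power of message passing neural networks \citep{morris}.

For the uniform random graph the picture is classical. With high probability it has no nontrivial automorphism \citep{er}, and color refinement separates all its nodes \citep{bes}. This paper finds the exact range of both statements in the general nonparametric model of networks. The two ranges coincide, and they are described by the geometry that \citet{issartel} used to define the dimension of a graphon.

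\subsection{Modeling assumption}

A \emph{graphon} is a probability space $(\Omega,\mu)$ with a symmetric measurable function $W:\Omega^2\to[0,1]$. In the $W$-random graph $G_n$, the nodes receive i.i.d.\ positions $\om_1,\dots,\om_n$ of law $\mu$, and $i,j$ are linked with probability $W(\om_i,\om_j)$. Every infinite exchangeable random graph is a mixture of such models \citep{dj}.

There are two sources of randomness, the positions and the edges. The second may be absent: when $W$ takes values in $\{0,1\}$, as for geometric, interval or permutation graphs, the positions determine the graph. Moreover, the graphon itself may be highly symmetric, with all nodes having the same expected degree. Any asymmetry must then come from the fluctuations of the sample.

\subsection{Contribution}

\subsubsection{A criterion for asymmetry}

Let $r_W(x,y)=\|W(x,\cdot)-W(y,\cdot)\|_{L^2(\mu)}$ be the neighborhood distance, and let $v(x)=\int W(x,z)(1-W(x,z))\,\mu(dz)$ be the edge variance at $x$. We set
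\begin{equation}\label{eq:def}
\de(x,y)=r_W^2(x,y)+v(x)+v(y),\qquad
\cC(\ep)=\Pb\big[\de(\om_1,\om_2)\le \ep^2\big].
\end{equation}
For a $\{0,1\}$-valued graphon, $v=0$ and $\cC$ is the correlation integral of $(\Omega,r_W,\mu)$. Two nodes are \emph{twins} if every other node is linked to both or to neither.

\begin{theorem}\label{thm:main}
For every graphon $(\Omega,\mu,W)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cC(\ep)=o(\ep^4)$ as $\ep\to0$.
\item[(b)] With high probability, $G_n$ has no twins.
\item[(c)] With high probability, $G_n$ has no nontrivial automorphism.
\item[(d)] With high probability, color refinement gives distinct colors to all nodes of $G_n$.
\end{enumerate}
\end{theorem}

Thus twins are the only obstruction to asymmetry. Furthermore, whenever a graphon produces asymmetric graphs, these graphs can be canonically labeled, and tested for isomorphism against any graph, in nearly linear time. The substance of the theorem is the implication (a)$\Rightarrow$(d). It follows from a non-asymptotic bound (Theorem~\ref{thm:bound}), which also gives the asymmetry threshold of sparse random geometric graphs (Corollary~\ref{cor:rgg}).

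\subsubsection{Above and below the threshold}

Our other results are easiest to read for a $\{0,1\}$-valued graphon whose $r_W$-balls of radius $\ep$ have measure of order $\ep^d$. Its Minkowski dimension, which is the complexity index of \citet{issartel}, equals $d$.
\begin{itemize}
\item If $d>4$, then $G_n$ has a nontrivial automorphism with probability $n^{-(d-4)/2+o(1)}$. Two rounds of refinement fail with a probability having the same exponent (Theorem~\ref{thm:rate}).
\item If $2<d\le 4$, symmetries occur with probability bounded away from zero. With high probability they move $o(n)$ nodes, and a canonical labeling can be found in polynomial time (Theorem~\ref{thm:below}).
\item If $d<2$, then all but $o(n)$ nodes are moved by automorphisms (Theorem~\ref{thm:local}).
\end{itemize}

\subsection{Connection with the literature}

\subsubsection{Geometry of graphons}

\citet{issartel} proves that the covering number and the Minkowski dimension of a purified version of $(\Omega,r_W)$ are identifiable, and estimates them from one graph. In his discussion he suggests two further indices: the correlation dimension, and a dimension that averages over $\Omega$. We show that the first governs the existence of a symmetry, and that the distribution of the local dimension governs the number of nodes that symmetries move.

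Automorphisms of the graphon itself are studied by \citet{ls}, color refinement of graphons by \citet{gr}, and identification of latent positions from motif densities by \citet{sr}. The limit object does not answer our question. The geometric graphon on the three-dimensional torus has a transitive automorphism group, and yet its samples are asymmetric.

\subsubsection{Asymmetry and canonical labeling}

For Erd\H{o}s--R\'enyi graphs, the asymmetry threshold is due to \citet{wright}. Canonical labeling by the degrees of neighbors is analyzed by \citet{cp}, and very sparse regimes by \citet{lm} and \citet{vz}.

The closest results are the smoothed analyses of \citet{grs} and \citet{akm}. The latter prove that color refinement separates all nodes of an arbitrary graph once each pair has been flipped independently with a probability between $(1+\eta)\log(n)/n$ and $1/2$. This gives (d) when $W$ is bounded away from $0$ and $1$. Such arguments need random edges, and do not apply to $\{0,1\}$-valued graphons. Our proof perturbs only the vertex set. For random geometric graphs, twins were studied by \citet{ms} and \citet{dk}.

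\subsubsection{Ties near a maximum}

Our main tool, Lemma~\ref{lem:iso}, belongs to the family of isolation lemmas \citep{mvv,bv} and of anti-concentration bounds for maxima \citep{cck,ost}. The basic bounds of this kind control a single near-tie, and the resulting probability is too large for a union bound over pairs of nodes. We need any prescribed polynomial order, for sets whose mutual distances range over many scales. The proof uses random chains in the manner of \citet{lubell}, and the inequality of \citet{finner}.

\bigskip
\noindent\textsc{Outline of the paper.} Sections~\ref{sec:model} and~\ref{sec:index} give the definitions and examples. Section~\ref{sec:ident} contains the bounds behind Theorem~\ref{thm:main}. Section~\ref{sec:below} treats dimensions below four, and Section~\ref{sec:sparse} treats sparse geometric graphs. The proofs are in the appendices.

\medskip
\noindent\textsc{Notation.} The relation $a\lesssim b$ means that $a/b$ is bounded by a constant, and $a\asymp b$ means $a\lesssim b\lesssim a$. We put $[n]=\{1,\dots,n\}$ and denote symmetric difference by $\triangle$. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.

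\section{Model}\label{sec:model}

\subsection{Setting}

The graph $G_n$ has node set $[n]$ and adjacency matrix $A$. Given the positions, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $W(\om_i,\om_j)$. The algorithms see only $A$. The graphon is fixed as $n$ grows, except in Theorem~\ref{thm:bound} and Corollary~\ref{cor:rgg}.

\subsection{Color refinement}

Initially all nodes have the same color. In each round, two nodes keep a common color if and only if they had the same color and the same multiset of colors among their neighbors. After one round the color encodes the degree. After two rounds it encodes the \emph{degree profile}, the multiset of the degrees of the neighbors. The partition eventually stabilizes, and we say that refinement \emph{succeeds} if all stable classes are singletons. For any two nodes,
\begin{equation}\label{eq:chain}
\text{twins}\ \Rightarrow\ \text{same orbit}\ \Rightarrow\ \text{same stable color}\ \Rightarrow\ \text{same degree profile}.
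\end{equation}
A \emph{canonical labeling} orders the nodes so that isomorphic graphs receive the same adjacency matrix. When refinement succeeds on a graph with edge set $E$, it yields one in time $O((n+|E|)\log n)$ \citep{bbg}.

\section{Correlation integral}\label{sec:index}

\subsection{Interpretation and identifiability}

Since $(s-t)^2+s(1-s)+t(1-t)=s(1-t)+t(1-s)$, the quantity $\de(x,y)$ is the probability that a new node is linked to exactly one of two nodes placed at $x$ and $y$. In particular, $\de$ satisfies the triangle inequality. Also, $\de(\om_1,\om_2)$ is the almost sure limit of $n^{-1}\sum_k|A_{1k}-A_{2k}|$. The function $\cC$ is therefore determined by the laws of the graphs $G_n$.

We write $B(x,\ep)=\{y:\de(x,y)\le\ep^2\}$. The \emph{correlation dimension} is the limit of $\log\cC(\ep)/\log\ep$ as $\ep\to0$, when it exists. The \emph{local dimensions} $\underline d(x)$ and $\overline d(x)$ are the lower and upper limits of $\log\mu[B(x,\ep)]/\log\ep$. The value $+\infty$ is allowed.

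\subsection{Illustrative examples}

\textsc{Stochastic block model.} If each community has a connection probability in $(0,1)$, then $\cC$ vanishes near zero and (a) holds. Otherwise $\cC(0)>0$, and some community consists of twins.

\smallskip\noindent
\textsc{Rank-one graphon.} Let $W(x,y)=(xy)^\alpha$ on $[0,1]$, with $\alpha>0$. Then $\de(x,y)\asymp x^\alpha+y^\alpha$ and $\cC(\ep)\asymp\ep^{4/\alpha}$. Condition (a) holds exactly when $\alpha<1$.

\smallskip\noindent
\textsc{Random geometric graph.} On the torus $\mathbb R^p/\mathbb Z^p$ with uniform measure, link the points at distance at most $\rho\le1/4$. Then $\de$ is the volume of the symmetric difference of two balls, so that
\begin{equation}\label{eq:rgg}
\de(x,y)\asymp\rho^{p-1}\min(\|x-y\|,\rho),
\end{equation}
with constants depending only on $p$. For fixed $\rho$ the dimension is $2p$, and (a) holds exactly when $p\ge3$. The planar case is critical.

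\section{Identification of the nodes}\label{sec:ident}

\subsection{Non-asymptotic bounds}

For $a\ge1$, define
\[
\Theta_a=\sup_{t\ge1}\ t^{-a}\,n^2\,\cC\big(\sqrt{t/n}\big).
\]
Up to a constant, $n^2\cC(\sqrt{t/n})$ is the mean number of pairs whose neighborhoods are expected to differ in at most $t$ nodes.

\begin{theorem}\label{thm:bound}
There is a numerical constant $c>0$, and for each $a\ge1$ a constant $c_a$, such that for every graphon and every $n\ge4$,
\[
c\,\min\big(1,\,n^2\cC(n^{-1/2})\big)\ \le\ \Pb[G_n\text{ has twins}]\ \le\ \Pb[\text{refinement fails on }G_n]\ \le\ c_a\,\Theta_a^{1/(8a)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:bound}. Let us deduce Theorem~\ref{thm:main}. The implications (d)$\Rightarrow$(c)$\Rightarrow$(b) follow from \eqref{eq:chain}. Under (b), the lower bound gives $n^2\cC(n^{-1/2})\to0$, which is (a) because $\cC$ is monotone. Under (a), the function $\phi(\ep)=\cC(\ep)/\ep^4$ is bounded and tends to zero at zero. Hence $\Theta_3=\sup_{t\ge1}\phi(\sqrt{t/n})/t\to0$, which gives (d).

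\subsection{A random half of a fixed graph}

The graph $G_n$ is distributed as the subgraph of $G_{2n}$ induced by a random half of the nodes. We condition on $G_{2n}$ and use only the choice of this half.

Let $H$ be any graph on $2n$ vertices, with neighborhoods $N(z)$. Put $\dist(y,z)=|N(y)\triangle N(z)|$, and let $\Pi(t)$ be the number of unordered pairs of distinct vertices at distance at most $t$.

\begin{theorem}\label{thm:host}
Let $S$ be a uniformly random set of $n$ vertices of $H$.
\begin{enumerate}
\item[(i)] Suppose that $\Pi(t)\le t^a$ for some $a\ge1$ and all integers $t\ge1$, and that distinct vertices are at distance at least $D_0\ge1$. Then refinement fails on $H[S]$ with probability at most $c'_aD_0^{-1/4}$, where $c_a'$ depends only on $a$.
\item[(ii)] Let $\eta\in(0,1)$, $b,K\ge1$ and $n\ge n_0(\eta,b,K)$. Suppose that each vertex is at distance less than $n^\eta$ from at most $b$ vertices, itself included. Then, with probability at least $1-n^{-K}$, any two vertices with the same degree profile in $H[S]$ are at distance less than $n^\eta$.
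\end{enumerate}
\end{theorem}

For example, part (ii) applies with $b=1$ to the incidence graph of any large projective plane, and shows that a random half of it has distinct degree profiles.

The proof, in Appendices~\ref{app:host} and~\ref{app:iso}, runs as follows. If $u$ and $u'$ have the same profile, then the selected vertices of $N(u)\setminus N(u')$ and of $N(u')\setminus N(u)$ have the same multiset of degrees. One would like to spoil this equality by changing which of them are selected. The difficulty is that doing so also changes their degrees. We show that the largest degrees fall into blocks separated by gaps which exceed the total size of the blocks. The selection inside the blocks can then be redrawn without mixing them, and each block imposes an independent equation.

\subsection{The rate above the critical dimension}

\begin{theorem}\label{thm:rate}
Suppose that the graphon has correlation dimension $d\in(4,\infty)$. For each of the four relations in \eqref{eq:chain}, the probability that it holds for some pair of distinct nodes of $G_n$ is
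\[
n^{-(d-4)/2+o(1)}.
\]
If $d=\infty$, these probabilities are $O(n^{-K})$ for every $K$.
\end{theorem}

No rule that is invariant under relabeling separates two nodes of one orbit. Comparing degree profiles therefore attains the best possible error exponent. The proof is in Appendix~\ref{app:rate}.

\section{Below the critical dimension}\label{sec:below}

\subsection{The proportion of fixed nodes}

\begin{theorem}\label{thm:local}
Let $f_n$ be the proportion of nodes fixed by all automorphisms of $G_n$. For every graphon and every $\beta>0$, w.h.p.
\[
\mu\{x:\underline d(x)>2\}-\beta\ \le\ f_n\ \le\ \mu\{x:\overline d(x)\ge2\}+\beta .
\]
\end{theorem}

If the local dimension $d(x)$ exists and differs from $2$ almost everywhere, then $f_n$ converges in probability to $\mu\{x:d(x)>2\}$. The proof is in Appendix~\ref{app:local}.

\subsection{Canonical labeling above dimension two}

\begin{theorem}\label{thm:below}
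Suppose that $\mu[B(x,\ep)]\le M\ep^d$ for all $x$ and $\ep$, with $d>2$.
\begin{enumerate}
\item[(i)] There is $b=b(d)$ such that w.h.p.\ no degree profile is shared by more than $b$ nodes. For every $\beta>0$, w.h.p.\ at most $n^{2-d/2+\beta}$ nodes share their profile with another node.
\item[(ii)] If $d>3$, then w.h.p.\ any two nodes of the same stable color are twins. The automorphism group is then the product of the symmetric groups of the twin classes.
\end{enumerate}
\end{theorem}

For fixed $b$, vertex-colored graphs with color classes of size at most $b$ can be canonically labeled in polynomial time \citep{bl}. Part (i) therefore gives, w.h.p., a polynomial-time canonical labeling of $G_n$. Part (ii) covers the planar geometric graph. The proof is in Appendix~\ref{app:rate}.

\section{Further considerations: sparse geometric graphs}\label{sec:sparse}

The constants in Theorem~\ref{thm:bound} do not depend on the graphon, which may therefore vary with $n$.

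\begin{corollary}\label{cor:rgg}
Fix $p\ge2$. Consider the random geometric graph on $\mathbb R^p/\mathbb Z^p$ with radius $\rho_n\le1/4$, and put $\Delta_n=n\rho_n^p$, which is the order of its mean degree. Each of the properties (b), (c), (d) holds if and only if
\[
\Delta_n\big/n^{1/(p-1)}\to\infty .
\]
\end{corollary}

The proof is in Appendix~\ref{app:rgg}. In contrast with Erd\H{o}s--R\'enyi graphs, asymmetry appears far above the connectivity threshold.

\section{Discussion}

\subsection{On the choice of a dimension}

The Minkowski dimension is set by the most complex part of the latent space. A symmetry, on the other hand, arises wherever the sample is crowded. This is why the criterion involves the correlation integral, and why the proportion of fixed nodes involves the local dimension. For $\{0,1\}$-valued graphons whose balls have measure of order $\ep^d$, the three notions agree.

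\subsection{Open questions}

We do not know whether (b), (c) and (d) are equivalent for every \emph{sequence} of graphons. Theorem~\ref{thm:bound} requires a polynomial bound on the number of close pairs, and this excludes logarithmic degrees. We also do not know whether two rounds always suffice under (a), or whether the value $3$ in Theorem~\ref{thm:below} is optimal. Finally, it would be interesting to decide whether $G_n$ can be canonically labeled in polynomial time for every graphon.

\appendix

\section{A random half of a fixed graph}\label{app:host}

In Appendices~\ref{app:host} and~\ref{app:iso}, $H$ is a fixed graph on a set $V$ of $2n$ vertices. Under $\Pb$, the set $S$ is uniform among the subsets of size $n$. Under $\Qb$, it contains each vertex independently with probability $1/2$. The \emph{score} of $z\in V$ is
\[
X_z=|N(z)\cap S|.
\]
It is defined for every vertex, and equals the degree in $H[S]$ when $z\in S$. A set $Z\subset V$ is \emph{$L$-spread} if, for every $z\in Z$, at most $\log L$ vertices $y\in Z$ satisfy $\dist(y,z)<L$.

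\subsection{Proof of Theorem~\ref{thm:host}}

Let $R_+,R_-$ be disjoint subsets of $V$, let $R=R_+\cup R_-$, and let $Z\subset R$. Denote by $\cM(R_+,R_-,Z)$ the event that there is a perfect matching between $R_+\cap S$ and $R_-\cap S$ in which every pair has equal scores and contains a vertex of $Z$.

\begin{proposition}\label{prop:match}
Let $\kappa,K\ge1$ and $L\ge L_0(\kappa,K)$. If $Z$ is $L$-spread and $L\le|Z|\le|R|\le L^\kappa$, then $\Pb[\cM(R_+,R_-,Z)]\le L^{-K}$.
\end{proposition}

\begin{lemma}\label{lem:tie}
If $\dist(y,z)\ge\ell\ge1$, then $\Pb[X_y=X_z]\le c_0\ell^{-1/2}$ for a numerical constant $c_0$.
\end{lemma}

Both statements are proved below. To a pair $u,u'$ we associate $R_+=N(u)\setminus N(u')$ and $R_-=N(u')\setminus N(u)$, so that $|R|=\dist(u,u')$.

\medskip\noindent\textbf{Part (ii).} If $u,u'\in S$ have the same degree profile, cancelling their common neighbors shows that $\cM(R_+,R_-,R)$ holds. For each pair at distance at least $n^\eta$, apply Proposition~\ref{prop:match} with $L=n^\eta$, $\kappa=2/\eta$ and exponent $(K+3)/\eta$. A union bound over at most $2n^2$ pairs concludes.

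\medskip\noindent\textbf{Part (i).} We may assume that $D_0$ is large in terms of $a$. For $D\in\{D_0,2D_0,4D_0,\dots\}$, put $L=D^{1/(8a)}$. Let $E_D$ be the set of vertices at distance less than $L$ from some other vertex. Then $|E_D|\le2L^a=2D^{1/8}$. We discard two events.
\begin{enumerate}
\item Two vertices of $E_D$ at distance at least $D$ have equal scores. By Lemma~\ref{lem:tie}, this has probability at most $2c_0D^{-1/4}$.
\item For some pair $u,u'$ at distance in $[D,2D)$, the event $\cM(R_+,R_-,R\setminus E_D)$ holds. The set $R\setminus E_D$ is $L$-spread and has at least $L$ elements, and $|R|\le L^{9a}$. Apply Proposition~\ref{prop:match} with $K=8a(a+1)$. Since there are at most $(2D)^a$ such pairs, the probability is at most $2^a/D$.
\end{enumerate}
The sum of these probabilities over $D$ is at most $c_a'D_0^{-1/4}$.

Suppose now that refinement fails. Among the pairs of distinct vertices with the same stable color, take $u,u'$ at minimal distance, and choose $D$ such that this distance lies in $[D,2D)$. By stability, there is a color-preserving perfect matching between $R_+\cap S$ and $R_-\cap S$. Matched vertices have equal scores and, by minimality, are at distance at least $D$. If some matched pair lies inside $E_D$, the first event holds. Otherwise the second holds. \hfill$\blacksquare$

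\begin{proof}[Proof of Lemma~\ref{lem:tie}]
Let $g=1_{N(y)}-1_{N(z)}$, so that $X_y-X_z=\sum_{x\in S}g(x)$. Order the three level sets of $g$ so that $|V_1|\ge|V_2|\ge|V_3|$.

If $|V_2|<\ell/8$, then $|V_2|+|V_3|<\ell/4\le n/2$. Hence $g\ne0$ on $V_1$, and $|S\cap V_1|>|S\setminus V_1|$. The sum cannot vanish.

Otherwise, condition on $S\cap V_3$. Since $|V_3|\le2n/3$, the selected proportion of $V_1\cup V_2$ lies in $[1/4,3/4]$. The sum is an injective function of $|S\cap V_2|$, which is hypergeometric with variance at least $3\ell/256$. The atoms of a hypergeometric law are at most a numerical constant divided by its standard deviation.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:match}: reduction to independent selection}

\begin{lemma}\label{lem:bern}
Let $\kappa,K\ge1$ and $L\ge L_1(\kappa,K)$. If $Z\subset R$ is $L$-spread, has diameter at most $L^\kappa$, and satisfies $\sqrt L\le|Z|\le L^\kappa$, then $\Qb[\cM(R_+,R_-,Z)]\le L^{-K}$.
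\end{lemma}

We deduce the proposition from this lemma. Call two vertices of $R$ \emph{linked} if their distance is at most $\ell=L^{4\kappa+2K+2}$, and let $\mathcal Q$ be the set of connected components of this relation. By Lemma~\ref{lem:tie}, two unlinked vertices of $R$ have equal scores with probability at most $c_0L^{-K-1}$ in total. Outside this event, $\cM(R_+,R_-,Z)$ implies
\[
\cM'=\bigcap_{Q\in\mathcal Q}\cM(R_+\cap Q,\,R_-\cap Q,\,Z\cap Q).
\]

Let $U$ be the union of $R$ and of the sets $N(y)\triangle N(z)$ over linked pairs. Then $|U|\le 2L^{2\kappa}\ell$. Differences of scores inside a component depend only on $S\cap U$, and hence so does $\cM'$. We have $\binom{N}{i}\le2^N/\sqrt{N+1}$ and $\binom{2n}{n}\ge4^n/(2\sqrt n)$. Thus, for every $U'\subset U$,
\[
\Pb[S\cap U=U']\le 2^{-|U|}\cdot2\sqrt{\frac{n}{2n-|U|+1}}\le2\sqrt{|U|}\ \Qb[S\cap U=U'].
\]
It is therefore enough to show that $\Qb[\cM']\le L^{-K'}$ for any fixed $K'$ and large $L$.

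The event $\cM'$ requires $|R_+\cap Q\cap S|=|R_-\cap Q\cap S|$ for each $Q$. These events are independent under $\Qb$, and each has probability at most $1/2$. This settles the case $|\mathcal Q|\ge\sqrt L$. Otherwise some component satisfies $|Z\cap Q|\ge\sqrt L$. Its diameter is at most $L^\kappa\ell$, so Lemma~\ref{lem:bern} applies to it with the parameters $5\kappa+2K+2$ and $K'$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:bern}: blocks at the top}

Write $X_{(1)}\ge X_{(2)}\ge\cdots$ for the ordered scores of the vertices of $Z$. The next lemma is proved in Appendix~\ref{app:iso}.

\begin{lemma}\label{lem:iso}
For all $\kappa,K\ge1$ there is an integer $J$ such that the following holds for $L\ge L_2(\kappa,K)$, with $k=\lceil\log L\rceil^J$. If $Z$ is $L$-spread, has diameter at most $L^\kappa$, and satisfies $k\le|Z|\le L^\kappa$, then
\[
\Qb\big[X_{(1)}-X_{(k)}\le L^{1/10}\big]\le L^{-K}.
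\]
\end{lemma}

Let $k$ be given by this lemma for the parameters $\kappa$ and $K+1$.

\medskip\noindent\textbf{Step 1: finding gaps.} For every integer $r\ge2$ with $4kr\le|Z|$, we claim that
\begin{equation}\label{eq:ranks}
\Qb\big[X_{(r)}-X_{(4kr)}\le L^{1/10}\big]\le8L^{-K-1}.
\end{equation}
Form $Z'$ by keeping each vertex of $Z$ independently with probability $1/r$. Given $S$, with probability at least $\frac14\cdot\frac12$, the set $Z'$ contains none of the top $r$ vertices and at least $k$ of the next $(4k-1)r$. If this happens together with the event in \eqref{eq:ranks}, the $k$ largest scores of $Z'$ lie within $L^{1/10}$ of each other. Lemma~\ref{lem:iso}, applied conditionally on $Z'$, proves the claim.

Let $t=\lceil80(K+1)\rceil$, and let $r_i=\lceil L^{1/40}\rceil(8k)^i$ for $i\in[t]$. For large $L$ we have $4kr_t\le L^{1/30}\le|Z|$. By \eqref{eq:ranks}, with probability at least $1-8tL^{-K-1}$, each interval $[r_i,4kr_i)$ contains a rank $g_i$ such that
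\[
X_{(g_i)}-X_{(g_i+1)}>L^{1/10}/L^{1/30}>2L^{1/30}.
\]
With $g_0=0$, we have $g_i-g_{i-1}\ge r_i/2\ge L^{1/40}$.

For $T\subset Z$, say that $S$ is \emph{$T$-good} if there is a partition $T=T_1\cup\dots\cup T_t$ into blocks of size at least $L^{1/40}$ such that, with $T_{t+1}=Z\setminus T$,
\begin{equation}\label{eq:good}
X_y-X_z>2|T|\qquad\text{whenever } y\in T_i,\ z\in T_{i'},\ i<i'\le t+1.
\end{equation}
We have shown that, with probability at least $1-8tL^{-K-1}$, the set $S$ is $T$-good for some $T$ with $|T|\le L^{1/30}$.

\medskip\noindent\textbf{Step 2: redrawing the top.} Write $\cM=\cM(R_+,R_-,Z)$. Fix $T$, and let $\mathcal T_T$ be the event that every score in $T$ is strictly larger than every score in $Z\setminus T$. We claim that
\begin{equation}\label{eq:redraw}
\Qb[\cM\text{ holds and }S\text{ is }T\text{-good}]\le L^{-t/80}\,\Qb[\mathcal T_T].
\end{equation}
Condition on $S\setminus T$. We may assume that some choice $S_0$ of $S$ compatible with this conditioning is $T$-good. Fix $S_0$ and its blocks. Between $S_0$ and any other compatible $S$, each difference of two scores changes by at most $|T|$. Therefore every compatible $S$ belongs to $\mathcal T_T$, and gives different scores to vertices of different blocks.

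Call $e\in R\setminus Z$ \emph{attached} to $T_i$ if, under $S_0$, its score is within $|T|$ of a score in $T_i$. By \eqref{eq:good}, it is attached to at most one of $T_1,\dots,T_{t+1}$. Now let $S$ be compatible and in $\cM$. In the matching, a vertex of $T_i$ is paired with a vertex of $T_i$ or with a vertex attached to $T_i$. A vertex attached to $T_i$ is paired with a vertex of $Z$, which must lie in $T_i$. Setting $s_z=\pm1$ for $z\in R_\pm$, we obtain
\[
\sum_{z\in T_i\cap S}s_z=-\sum_{e\in S,\ e\text{ attached to }T_i}s_e\qquad(i\in[t]).
\]
The right-hand sides are fixed by the conditioning. The left-hand sides are independent translates of $\mathrm{Bin}(|T_i|,1/2)$ variables. All $t$ equations hold with probability at most $\prod_{i\le t}|T_i|^{-1/2}\le L^{-t/80}$, which proves \eqref{eq:redraw}.

For each size, $\mathcal T_T$ holds for at most one set $T$ of that size. Summing \eqref{eq:redraw} over $|T|\le L^{1/30}$ gives
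\[
\Qb[\cM]\le8tL^{-K-1}+L^{1/30-t/80}\le L^{-K}
\]
for large $L$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:iso}: few ties at the top}\label{app:iso}

We use the parameters
\[
j=\lceil4(K+\kappa+1)\rceil,\quad q=\lceil100j\kappa\rceil,\quad \Lambda=L^{1/(100j)},\quad w=L^{1/10},\quad m=\lceil\log L\rceil^2,\quad k=m^{jq+1}.
\]
Throughout, $L$ is large in terms of $\kappa$ and $K$. A quantity is \emph{negligible} if it tends to zero faster than every power of $1/L$, uniformly in $H$ and $Z$.

Rank the vertices of $Z$ by decreasing score, breaking ties in a fixed order. A \emph{leader} is one of the first $k$ vertices whose score is at least $X_{(1)}-w$. We must bound the probability that there are $k$ leaders. We show that they would contain one of two configurations, a ladder or a flower, and that each is unlikely.

\subsection{Ladders and flowers}

\textbf{Choice of a scale.} Any $k$ vertices of $Z$ contain $m^j$ vertices whose pairwise distances lie in $[\lambda,2\Lambda\lambda]$, for some $\lambda\in\{L,L\Lambda,\dots,L\Lambda^{q-1}\}$. Suppose not. Inside this $k$-set, a maximal $\lambda$-separated subset of an open ball of radius $\Lambda\lambda$ then has fewer than $m^j$ points, for each such $\lambda$. So this ball is covered by $m^j$ open balls of radius $\lambda$. The diameter is less than $L\Lambda^q$, and $Z$ is $L$-spread. It follows that $k\le m^{jq}\log L$, a contradiction.

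We fix $\lambda$, and one vertex $z_0$ of this subset, at the price of a factor $qL^\kappa$ in a union bound. Put
\[
F_y=N(y)\triangle N(z_0),\qquad Z_0=\{y\in Z:|F_y|\le2\Lambda\lambda\}.
\]
For $x\in V$, let $\xi_x=1$ if $x\in S\triangle N(z_0)$, and $\xi_x=-1$ otherwise. Under $\Qb$ these are independent uniform signs, and
\begin{equation}\label{eq:signs}
X_y-X_{z_0}=\frac{|N(y)|-|N(z_0)|}{2}+\frac12\sum_{x\in F_y}\xi_x .
\end{equation}

\medskip\noindent\textbf{The two configurations.} A \emph{ladder of length $i$} is a sequence $(y_0,\dots,y_i)$ in $Z_0$ such that, for each $l\in[i]$, the set
\[
C_l=(F_{y_0}\cap\dots\cap F_{y_{l-1}})\setminus F_{y_l}
\]
has at least $\lambda\Lambda^{-3j}=\lambda L^{-0.03}$ elements.

For $Y\subset Z_0$, an element $x\in V$ is \emph{popular} if it lies in $F_y$ for at least $|Y|/m$ of the $y\in Y$, but not for all of them. A \emph{flower} is a nonempty set $Y\subset Z_0$ whose size is a multiple of $m$, whose pairwise distances are at least $\lambda$, and which has fewer than $\lambda/\Lambda$ popular elements.

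\begin{lemma}\label{lem:dicho}
Any $m^j$ vertices of $Z_0$ at pairwise distances at least $\lambda$ contain a flower or a ladder of length $j$.
\end{lemma}

\begin{lemma}\label{lem:ladder}
The probability that some ladder of length $j$ consists of leaders is at most $L^{-j/4}$ plus a negligible term.
\end{lemma}

\begin{lemma}\label{lem:flower}
The probability that some flower consists of leaders is negligible.
\end{lemma}

By these three lemmas, there are $k$ leaders with probability at most $2qL^{\kappa-j/4}\le L^{-K}$. This proves Lemma~\ref{lem:iso}. \hfill$\blacksquare$

\begin{proof}[Proof of Lemma~\ref{lem:dicho}]
Call the given set $Y_j$, and suppose that it contains no flower. For $l=j,\dots,1$, given $Y_l$ of size $m^l$, choose an element $x_l$ that is popular for $Y_l$. Using the fixed order, let $y_l$ be the first $y\in Y_l$ with $x_l\notin F_y$, and let $Y_{l-1}$ consist of the first $m^{l-1}$ vertices $y\in Y_l$ with $x_l\in F_y$. At the end, write $Y_0=\{y_0\}$. By construction, $x_l\in C_l$ for each $l$.

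There are at least $(\lambda/\Lambda)^j$ sequences of choices, and at most $m^{j(j+1)}$ outcomes $(y_0,\dots,y_j)$. Some outcome therefore satisfies $\prod_l|C_l|\ge(\lambda/\Lambda)^jm^{-j(j+1)}$. Every factor is at most $2\Lambda\lambda$, so every factor is at least
\[
\lambda\,\Lambda^{-j}(2\Lambda)^{-(j-1)}m^{-j(j+1)}\ge\lambda\Lambda^{-3j}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ladder}}

Let $p_i$ be the probability that some ladder of length $i$ consists of leaders. It suffices to prove that $p_i\le L^{-1/4}p_{i-1}+\text{negligible}$ for $i\in[j]$.

Fix a ladder $\mathbf y=(y_0,\dots,y_{i-1})$, and let $\mathcal L_{\mathbf y}$ be the event that it consists of leaders. Put
\[
I=F_{y_0}\cap\dots\cap F_{y_{i-1}},\qquad b=|I|,\qquad \mathcal Y=\{y\in Z_0:|I\setminus F_y|\ge\lambda L^{-0.03}\}.
\]
The vertices of $\mathcal Y$ are those that extend $\mathbf y$ to a longer ladder. We may assume that $\mathcal Y$ is nonempty, so that $L^{0.97}\le b\le2\Lambda\lambda$.

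Generate the signs on $I$ as follows. Draw a uniform ordering of $I$ and an independent $\nu\sim\mathrm{Bin}(b,1/2)$, and give the sign $+1$ to exactly the first $\nu$ elements. For $y\in\mathcal Y$, the set $I\setminus F_y$ has density at least $L^{-0.05}$ in $I$. Let $h=\lceil L^{0.2}\rceil$. By Chernoff's bound for the hypergeometric law and a union bound, the following holds except with negligible probability:
\begin{equation}\label{eq:order}
\text{for each $y\in\mathcal Y$, any $h$ consecutive elements of $I$ include more than $2w$ outside $F_y$.}
\end{equation}

Condition on such an ordering and on the signs outside $I$. Increasing $\nu$ by one turns one sign $\xi_x$, $x\in I$, from $-1$ to $+1$. By \eqref{eq:signs}, for every $l<i$ and every $y\in Z$, the difference $X_{y_l}-X_y$ increases by one if $x\notin F_y$, and is unchanged otherwise. Hence $\mathcal L_{\mathbf y}=\{\nu\ge\tau\}$ for some threshold $\tau$, possibly infinite.

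At $\nu=\tau$, we have $X_y\le X_{y_0}+w$ for all $y\in Z$. By \eqref{eq:order}, for $\nu\ge\tau+h$ every $y\in\mathcal Y$ satisfies $X_y<X_{y_0}-w$, and so is not a leader. Thus $\mathbf y$ extends to a ladder of leaders of length $i$ only if $\tau\le\nu<\tau+h$.

For $s\le b/2+\sqrt b\log L$, the binomial law satisfies
\[
\Qb[\nu=s]\lesssim\frac{\log L}{\sqrt b}\,\Qb[\nu\ge s].
\]
Indeed, up to $b/2+2\sqrt b\log L$, the ratio of successive atoms is at least $1-O(\log L/\sqrt b)$. So each of the $\lfloor\sqrt b/\log L\rfloor$ atoms after $s$ is at least a constant times the atom at $s$. Larger values of $s$ have negligible total mass, by Hoeffding's inequality. Since $h/\sqrt b\lesssim L^{-0.285}$, we get
\[
\Qb[\mathbf y\text{ extends to a ladder of leaders of length }i]\le L^{-0.28}\,\Qb[\mathcal L_{\mathbf y}]+\text{negligible}.
\]
There are at most $L^{\kappa j}$ ladders $\mathbf y$. There are never more than $k$ leaders, so $\sum_{\mathbf y}\Qb[\mathcal L_{\mathbf y}]\le k^ip_{i-1}$. Since $k^iL^{-0.28}\le L^{-1/4}$, summing over $\mathbf y$ concludes. \hfill$\blacksquare$

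\subsection{Proof of Lemma~\ref{lem:flower}}

By a union bound, we may fix $y_*\in Z_0$ and consider only the flowers that contain $y_*$ and in which $y_*$ minimizes $|F_y|$. For $y\in Z_0$, put $\Phi_y=\sum_{x\in F_y\setminus F_{y_*}}\xi_x$. By Hoeffding's inequality, except with negligible probability,
\begin{equation}\label{eq:typical}
|\Phi_y|\le\sqrt{\Lambda\lambda}\,\log L\qquad\text{for all }y\in Z_0.
\end{equation}
Let $\mathcal A$ be the set of sign vectors for which \eqref{eq:typical} holds and one of these flowers consists of leaders. We must show that $\Qb[\mathcal A]$ is negligible.

Obtain $\xi'$ from $\xi$ by redrawing each sign outside $F_{y_*}$ independently with probability $\theta=\Lambda^{-2}$. Given the set of redrawn coordinates and the values of the others, $\xi$ and $\xi'$ are i.i.d. Jensen's inequality gives $\Qb[\mathcal A]^2\le\Qb[\xi\in\mathcal A,\,\xi'\in\mathcal A]$, and hence
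\begin{equation}\label{eq:psd}
\Qb[\mathcal A]\le\max_{\xi\in\mathcal A}\ \Qb[\xi'\in\mathcal A\mid\xi].
\end{equation}

Fix $\xi\in\mathcal A$ and a corresponding flower $Y$. For $x\notin F_{y_*}$, the variables $\zeta_x=\xi'_x-(1-\theta)\xi_x$ are independent, centered and bounded by $2$, with variance in $[\theta,2\theta]$. For $y\in Y\setminus\{y_*\}$, split $F_y\setminus F_{y_*}$ into its popular part $O_y$ and the remainder $P_y$. By \eqref{eq:signs}, the new scores satisfy
\begin{equation}\label{eq:change}
2(X'_y-X'_{y_*})=2(X_y-X_{y_*})-\theta\Phi_y+\sum_{x\in O_y}\zeta_x+\sum_{x\in P_y}\zeta_x .
\end{equation}
Put $\sigma=\sqrt{\theta\lambda}\ge L^{0.49}$. We bound the four terms in turn.
\begin{itemize}
\item Since $y$ is a leader, the first term is at least $-2w$, and $w=o(\sigma)$.
\item By \eqref{eq:typical}, $|\theta\Phi_y|\le\sigma\Lambda^{-1/2}\log L=o(\sigma)$.
\item The third term has variance at most $2\sigma^2/\Lambda$. By Bernstein's inequality, it is at least $-\sigma/100$ for all $y$, except with negligible probability.
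\item By minimality of $|F_{y_*}|$, we have $|F_y\setminus F_{y_*}|\ge\dist(y,y_*)/2\ge\lambda/2$, so $|P_y|\ge\lambda/4$. The last term thus has standard deviation at least $\sigma/2$. By the Berry--Esseen theorem, it is smaller than $\sigma/10$ with probability at most $2/3$.
\end{itemize}

An element of $P_y$ is not popular and does not lie in $F_{y_*}$. It therefore lies in fewer than $|Y|/m$ of the sets $F_{y'}$, $y'\in Y$. We now use the inequality of \citet{finner}: if events $\mathcal E_y$ are functions of independent variables, and each variable enters at most $s$ of them, then $\Qb[\bigcap_y\mathcal E_y]\le\prod_y\Qb[\mathcal E_y]^{1/s}$. It shows that the last term of \eqref{eq:change} is smaller than $\sigma/10$ for all $y$ with probability at most
\[
(2/3)^{m(|Y|-1)/|Y|}\le(2/3)^{m/2},
\]
which is negligible.

Except with negligible probability, some $y$ therefore satisfies $X'_y-X'_{y_*}\ge\sigma/25>w$. Then $y_*$ is not a leader for $\xi'$, so $\xi'\notin\mathcal A$. The lemma follows from \eqref{eq:psd}. \hfill$\blacksquare$

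\section{Proofs for $W$-random graphs}

We write $\de_{ij}=\de(\om_i,\om_j)$. To apply Theorem~\ref{thm:host}, we take $H=G_{2n}$ and realize $G_n$ as $H[S]$. Given $\om_i$ and $\om_j$, the distance $\dist(i,j)$ is at least a $\mathrm{Bin}(2n-2,\de_{ij})$ variable. For $t\ge1$ we have $1-e^{-1/t}\ge1/(2t)$. Markov's inequality, applied to $e^{-\dist(i,j)/t}$, then gives
\begin{equation}\label{eq:close}
\Pb[\dist(i,j)\le t\mid\om_i,\om_j]\le e\cdot e^{-n\de_{ij}/(2t)} .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

\textbf{Upper bound.} Write $\Theta=\Theta_a$. We may assume $\Theta\le1$. By \eqref{eq:close}, for $t\ge1$,
\[
\E\,\Pi(t)\le2en^2\int_0^\infty\Pb[\de_{12}\le2ts/n]\,e^{-s}\,ds\le2e\,\Theta\int_0^\infty(1+2ts)^ae^{-s}\,ds\lesssim\Theta\,t^a,
\]
with a constant depending only on $a$. Put $D_0=\Theta^{-1/(2a)}$. By Markov's inequality, $\Pb[\Pi(D_0)>0]\lesssim\sqrt\Theta$. Likewise, the probability that $\Pi(t)>t^{a+2}$ for some integer $t\ge1$ is $O(\Theta)$. Outside these events, Theorem~\ref{thm:host}(i) bounds the conditional probability of failure by $c'_{a+2}\Theta^{1/(8a)}$.

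\medskip\noindent\textbf{Lower bound.} Let $\psi(x)=\mu[B(x,n^{-1/2})]$ and $\gamma=\cC(n^{-1/2})=\int\psi\,d\mu$.

Suppose first that $\psi\le1/n$ everywhere. Let $N_1$ count the pairs with $\de_{ij}\le1/n$, and let $N_2\le N_1$ count those among them that are twins. Then $\E N_1=\binom n2\gamma$, and $\E N_2\ge(1-1/n)^{n-2}\,\E N_1\ge\E N_1/e$. Moreover,
\[
\E N_1^2\le\E N_1+(\E N_1)^2+n^3\!\int\psi^2d\mu\le\E N_1+(\E N_1)^2+n^2\gamma .
\]
Hence $\Pb[N_2>0]\ge(\E N_2)^2/\E N_1^2\gtrsim\min(1,n^2\gamma)$.

Suppose now that $\psi(x)>1/n$ for some $x$. Mark each node located in $B(x,n^{-1/2})$ independently with probability $1/(n\psi(x))$, so that every node is marked with probability $1/n$. Two marked nodes satisfy $\de_{ij}\le2/n$. With probability at least $\binom n2n^{-2}(1-3/n)^{n-2}$, exactly two nodes are marked and they are twins. This quantity is bounded away from zero for $n\ge4$. \hfill$\blacksquare$

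\subsection{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:below}}\label{app:rate}

Fix a small $\eta>0$, and call two distinct nodes \emph{close} if $\de_{ij}\le n^{-1+2\eta}$. By \eqref{eq:close}, except with probability $O(n^2e^{-n^\eta/2})$,
\begin{equation}\label{eq:allclose}
\text{all pairs of $H$ at distance less than $n^\eta$ are close.}
\end{equation}

\medskip\noindent\textbf{Theorem~\ref{thm:rate}.} A close pair exists with probability at most $2n^2\cC(n^{-1/2+\eta})$. If there is none and \eqref{eq:allclose} holds, Theorem~\ref{thm:host}(ii) applies with $b=1$. So, for every $K$, two nodes share a profile with probability at most
\[
2n^2\cC(n^{-1/2+\eta})+O(n^{-K}).
\]
The first term is $n^{2-d/2+\eta d+o(1)}$ if $d$ is finite, and $O(n^{-K})$ if $d=\infty$. Since $\eta$ is arbitrary, this gives the upper bound. Theorem~\ref{thm:bound} gives the matching lower bound for twins, and \eqref{eq:chain} concludes.

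\medskip\noindent\textbf{Theorem~\ref{thm:below}(i).} Given $\om_i$, another node is close to $i$ with probability at most $\varepsilon_n=Mn^{-(1-2\eta)d/2}$. Choose $\eta$ such that $(1-2\eta)d/2=1+\gamma$ with $\gamma>0$, and choose an integer $b>1/\gamma$. Some node is close to $b$ others with probability at most $2n(2n\varepsilon_n)^b\to0$. By \eqref{eq:allclose} and Theorem~\ref{thm:host}(ii), w.h.p.\ any two nodes with the same profile are close. So no profile is shared by more than $b$ nodes.

The expected number of close pairs is $O(n^{2-d/2+\eta d})$. Repeating the argument with $\eta<\beta/d$ and applying Markov's inequality gives the second assertion.

\medskip\noindent\textbf{Theorem~\ref{thm:below}(ii).} Suppose that $u,u'$ have the same stable color and are not twins. Some $z\notin\{u,u'\}$ is then linked to exactly one of them. By stability, $z$ shares its color with some $z'\ne z$. By the previous argument, we may assume that $\{u,u'\}$ and $\{z,z'\}$ are close pairs.

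The expected number of such configurations with $z'\notin\{u,u'\}$ is at most $n^4\cdot\varepsilon_n\cdot n^{-1+2\eta}\cdot\varepsilon_n$. With $z'\in\{u,u'\}$, it is at most $2n^3\varepsilon_n^2$. Both tend to zero if $d>3$ and $\eta$ is small. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

\textbf{Upper bound.} Let $\overline d(x)<2$. For some $\eta\in(0,1)$ and all large $n$, the set $\{y:\de(x,y)\le n^{-1-2\eta}\}$ has measure at least $n^{-1+\eta}$. Given $\om_1=x$, thin the other nodes located in this set, so that each other node is marked with probability exactly $n^{-1+\eta}$. W.h.p.\ some node is marked. The expected number of pairs $(i,l)$, with $i$ marked and $l\notin\{1,i\}$ linked to exactly one of $1$ and $i$, is at most $n^{-\eta}$. So, given $\om_1=x$, node $1$ has a twin w.h.p.

By dominated convergence, the expected number of fixed nodes with $\overline d(\om_i)<2$ is $o(n)$. The law of large numbers gives the upper bound.

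\medskip\noindent\textbf{Lower bound.} Let $\Omega_\eta$ be the set of $x$ such that $\mu\{y:\de(x,y)\le n^{-1+2\eta}\}\le n^{-1-2\eta}$ for all large $n$. As $\eta\downarrow0$, these sets increase and cover $\{\underline d>2\}$. It suffices to show, for fixed small $\eta$, that w.h.p.\ all but $o(n)$ nodes located in $\Omega_\eta$ are fixed.

Let $s=\lceil n^{1-\eta}\rceil$. The \emph{trace} of a node $i>s$ is $(A_{i1},\dots,A_{is})$. Let $\pi$ be its law given $\om_1,\dots,\om_s$. Call $i$ \emph{light} if its trace has $\pi$-mass at most $n^{-1-\eta}$. Given $\om_i=x\in\Omega_\eta$, the expectation of this mass is, for large $n$,
\[
\int(1-\de(x,y))^s\,\mu(dy)\le n^{-1-2\eta}+e^{-n^\eta}.
\]
By Markov's inequality and dominated convergence, w.h.p.\ all but $o(n)$ nodes located in $\Omega_\eta$ are light.

Fix distinct nodes $\mathbf k=(k_1,\dots,k_s)$, and let $U=[s]\cup\{k_1,\dots,k_s\}$. An ordered pair $(i,i')$ of distinct nodes outside $U$ is \emph{$\mathbf k$-related} if $i$ is light and $A_{i'k_l}=A_{il}$ for all $l\in[s]$. Given the positions of the nodes of $U$, the adjacency vectors of the other nodes to $U$ are i.i.d. Hence each pair is related with probability at most $n^{-1-\eta}$, independently over disjoint pairs. Let $r=\lceil n^{1-\eta/2}\rceil$. The probability that some $\mathbf k$ has $r$ disjoint related pairs is at most
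\[
n^s\,(en^{1-\eta}/r)^r\to0 .
\]

Assume that this does not happen. Let $g$ be an automorphism, and take $\mathbf k=(g(1),\dots,g(s))$. Each light node $i$ moved by $g$, with $i,g(i)\notin U$, gives a related pair $(i,g(i))$. Each such pair meets at most two others. So $g$ moves at most $3r+4s$ light nodes. A uniformly random automorphism moves each non-fixed node with probability at least $1/2$. Therefore at most $6r+8s=o(n)$ light nodes are not fixed. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:rgg}}\label{app:rgg}

Put $\vartheta_n=n^2(n\rho_n^{p-1})^{-p}=n/\Delta_n^{p-1}$. By \eqref{eq:rgg}, $n^2\cC(n^{-1/2})\gtrsim\min(n^2,\vartheta_n)$. By Theorem~\ref{thm:bound}, property (b) therefore requires $\vartheta_n\to0$.

Conversely, suppose that $\vartheta_n\to0$, and let $c>0$ be a small constant. For $1\le t\le c\Delta_n$, \eqref{eq:rgg} gives $n^2\cC(\sqrt{t/n})\lesssim\vartheta_nt^p$. For $t>c\Delta_n$,
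\[
n^2\cC(\sqrt{t/n})\le n^2=\vartheta_n^2\Delta_n^{2p-2}\lesssim\vartheta_n^2\,t^{2p-2}.
\]
Hence $\Theta_{2p}\to0$, and Theorem~\ref{thm:bound} gives (d). Since (d)$\Rightarrow$(c)$\Rightarrow$(b), the proof is complete. \hfill$\blacksquare$

\end{document}
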